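# Limits of Finite-Dimensional Termination Rules for Recursive Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the completeness theorem of Chatterjee and Fu for bounded termination of recursive probabilistic programs can be extended. We consider all proof rules that attach a discrete mode and finitely many nonnegative reals to each stack element, check them one step at a time, tolerate small upward perturbations, and depend monotonically on their global parameters. First, we show that no such rule is sound and complete for almost-sure termination. The counterexamples have one function and no nondeterminism. In general they use a noncomputable distribution, and this is unavoidable. Second, let $T$ be the termination time and $g$ an unbounded nondecreasing concave function. We show that bounded expectation of $g(T)$ has a sound and complete rule of this kind exactly when $g$ is asymptotically linear. Moreover, a rule that accepts all programs with a finite moment of some fixed order below one must accept a program with no finite positive moment. Finally, we show that all these properties have sound and complete rules of the same kind for programs without function calls.

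## 1. Introduction

*Recursive probabilistic programs.* The state of a program with sampling and recursion is a call stack of unbounded height. A termination proof is much easier to manage if it speaks about single stack elements, because each function can then be verified without regard to its callers. We study the power of such proofs.

*Termination questions.* Let $T$ be the termination time. *Almost-sure termination* requires $T<\infty$ with probability one under every scheduler. *Bounded termination* requires a bound on $\mathbb E(T)$ that is uniform over schedulers. Between them lie the conditions that bound $\mathbb E(g(T))$ for a concave function $g$, such as $\sqrt t$ or $\log(1+t)$. These conditions correspond to slowly decaying tail probabilities.

*Previous results: Nonrecursive programs.*

- *Complete rules.* Majumdar and Sathiyanarayana [2] gave a sound and complete rule for almost-sure termination that uses two numbers per state. Their construction builds on Mertens, Samuel-Cahn and Zamir [4]. They also proved the completeness of the rule of McIver, Morgan, Kaminski and Katoen [3].
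- *Vector-valued certificates.* Several numbers per state are used in lexicographic ranking supermartingales [5] and in supermartingales for higher moments [6].
- *Negative results.* A proposed modular rule for nested loops was shown to be unsound in [7], and polynomial certificates were shown to be incomplete in [8]. These results concern a particular rule or template.

*Previous results: Recursive programs.* Chatterjee and Fu [1] proved that one number per stack element, a *ranking measure function*, is sound and complete for bounded termination. For almost-sure termination they introduced *super-measure functions*, which again use one number per stack element and yield the tail bound $O(k^{-1/2})$. That rule is incomplete, since nested critical recursion has heavier tails [9]. Other approaches use larger certificates: Kenyon-Roberts and Ong [10] rank entire terms, and Olmedo et al. [11] derive lower bounds from infinite sequences of assertions.

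*Open questions.* Finitely many numbers thus suffice for bounded termination with recursion, and for almost-sure termination without it. Can the two theorems be combined, perhaps with more components or nonlinear conditions? Failing that, can the rule of [1] be extended to all programs with tail $O(k^{-1/2})$, while still certifying some polynomial tail bound?

*Our results.* We answer both questions negatively for *finite-dimensional rules* (Definition 2). Such a rule attaches a mode from a countable set and a finite vector of nonnegative reals to each stack element. Its one-step conditions are arbitrary, provided that they tolerate upward perturbations and depend monotonically on a global parameter. The class contains the one-step conditions of [1] and the rules of [2, 3, 5] mentioned above.

- *Almost-sure termination.* No finite-dimensional rule is sound and complete (Theorem 1). This holds for one fixed two-line function whose sampling distribution varies. As in [1], the distribution need not be computable.
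- *Moments and tail probabilities.* Among the conditions given by unbounded concave $g$, bounded termination is the only one with a sound and complete finite-dimensional rule (Corollary 1). Tail exponents cannot even be approximated: a rule that accepts all programs with tail $O(k^{-0.99})$ accepts one with no polynomial tail bound (Corollary 2). For rules with finitely many modes, computable programs witness a gap between any two fixed exponents below one (Theorem 3).
- *Programs without calls.* Here all these termination conditions have sound and complete finite-dimensional rules, also under nondeterminism (Theorem 4).

| Sound and complete finite-dimensional rule for | Without calls | With calls |
|---|---|---|
| bounded termination | yes [1] | yes [1] |
| bounded $\mathbb E(g(T))$, $g$ sublinear | yes | **no** |
| almost-sure termination | yes (cf. [2]) | **no** |

*Technical contributions.* The main tool is a mixing lemma. It assembles a certificate from infinitely many certificates, taking each recursion level from a different program. Cutting and pasting certificates is a standard method in communication complexity [12] and local certification [13]. Here there are uncountably many possible values at each cut and infinitely many cuts, so the usual counting does not apply. We combine the lemma with two families of terminating programs whose mixtures behave badly. The first uses a branching process with heavy-tailed offspring, thinned at a rate that varies with the generation; Pemantle [14] used such processes to study extinction criteria. The second uses the multiplication of tail exponents under nesting, which appears in [9]. Complete proofs are in the appendices.

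## 2. Recursive Probabilistic Programs

### 2.1 Basic Notations

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Vectors and functions are compared pointwise. For $a,a':\mathbb N\to\mathbb N$, the relation $a\le^*a'$ means that $a(j)\le a'(j)$ for all large $j$. The letter $J$ denotes a random variable with $\mathbb P(J=j)=2^{-j}$ for $j\in\mathbb N$.

A *gauge* is an unbounded, nondecreasing, concave function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. We put $g(\infty)=\infty$. The gauge is *sublinear* if $g(t)/t\to0$ as $t\to\infty$. Its $s$-fold iterate is $g^{\circ s}$. Concavity gives

$$g(ct)\le c\,g(t)\quad(c\ge1),\qquad g(ct)\ge c\,g(t)\quad(0\le c\le1).\tag{1}$$

### 2.2 The Syntax and Semantics

We use the model of [1]. Programs have integer variables, assignments, conditionals, loops, binary demonic choices, and calls by value without return values. Update functions are arbitrary. Each sampling variable has an arbitrary distribution on $\mathbb Z$ and is sampled afresh at each step. Local variables start at zero.

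A *stack element* $\mathfrak c$ consists of a function name, a program location and a valuation. It has one of four kinds, which determines its *successors*.

- A *terminal* element has no successors.
- An *assignment or branching* element has a probability distribution over stack elements. Its successors are the elements of the support.
- A *nondeterministic* element has two successors, between which a scheduler chooses.
- A *call* element has two successors: the entry of the callee and the continuation of the caller.

A step replaces the top of the stack by the sampled or chosen successor, or at a call by both successors with the callee on top. Terminal elements are discarded immediately. The termination time $T$ is the number of steps until the stack is empty.

For us, a *program* includes its sampling distributions and a non-terminal initial element $\mathfrak c_0$. An element is *reachable* if it is obtained from $\mathfrak c_0$ by repeatedly taking successors. For a nonnegative function $h$, we let $\mathbb Xh(\mathfrak c)$ be the expectation of $h$ over the successors at an assignment or branching element, and its maximum over the successors at a nondeterministic element.

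## 3. Termination Questions and Proof Rules

**Definition 1 (Termination).** A program is *almost-surely terminating* if $\mathbb P^\sigma(T<\infty)=1$ for every scheduler $\sigma$. For a gauge $g$, it is *$g$-terminating* if $\sup_\sigma\mathbb E^\sigma(g(T))<\infty$. Bounded termination is the case $g(t)=t$.

To define rules, fix a countable set $Q$ of *modes* and a dimension $d(q)\in\mathbb N_0$ for each $q\in Q$. The dimensions need not be bounded. A *tag* is a pair $(q,x)$ with $x\in[0,\infty)^{d(q)}$. An *annotation* $h$ assigns a tag to every reachable element.

The *view* of $\mathfrak c$ under $h$ consists of $\mathfrak c$, its kind, its successors with their roles and probabilities, and the tags of those successors. The *check* at $\mathfrak c$ is the pair formed by $h(\mathfrak c)$ and this view. Multiplying a tag or a view by $\lambda$ multiplies all tag vectors in it and changes nothing else.

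Global constants and side conditions are represented by a *parameter*, which is a nondecreasing function $\psi:\mathbb N\to\mathbb N$.

**Definition 2 (Finite-Dimensional Rules).** A *finite-dimensional rule* specifies a set $\mathcal R_\psi$ of permitted checks for every parameter $\psi$, subject to two conditions.

- **(R1)** If $\psi\le\psi'$, then $\mathcal R_\psi\subseteq\mathcal R_{\psi'}$.
- **(R2)** For every $\psi$ there is a parameter $\psi^+$ with the following property. If $((q,x),v)\in\mathcal R_\psi$, $1\le\lambda\le2$, and $0\le e_i\le\min\{1,x_i\}$ for all $i$, then $((q,\lambda x+e),\lambda v)\in\mathcal R_{\psi^+}$.

A *certificate* is a pair $(\psi,h)$ such that the check at every reachable element lies in $\mathcal R_\psi$. The rule *accepts* the programs that have a certificate. It is *sound* for a property if it accepts only programs with the property, and *complete* if it accepts all of them.

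Informally, (R2) says that the numbers behave as upper estimates: a check survives a common rescaling and a small increase of the current estimate. We assume no linearity, continuity or computability.

**Example 1.** Every system of inequalities $x\ge F(q,v)$ with $F(q,\lambda v)\le\lambda F(q,v)$ for $\lambda\ge1$ is a finite-dimensional rule that ignores $\psi$. The function $F$ may be built from nonnegative constants, expectations, sums, maxima and the probabilistic union $1-(1-y)_+(1-z)_+$. This covers lexicographic ranking supermartingales [5], where the mode records the dimension and the decreasing component. It also covers the ranking measure functions of [1], whose conditions with unit decrease are

$$h(\mathfrak c)\ge1+h(\mathfrak c_1)+h(\mathfrak c_2)\ \text{ at calls},\qquad h(\mathfrak c)\ge1+\mathbb Xh(\mathfrak c)\ \text{ at other non-terminal elements}.\tag{2}$$

The further requirement $h=0$ at terminal elements also respects (R2).

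**Example 2.** A super-measure function [1] vanishes exactly at terminal elements, does not increase in expectation, and changes by at most $\zeta$ per step. At assignments its expected absolute change is at least $\delta$. Take $\zeta=\psi(1)$ and $\delta=1/\psi(1)$. After the perturbation in (R2), changes are at most $2\zeta+1$, and the expected downward change at assignments is still at least $\delta/2$. So $\psi^+=2\psi+1$ works.

**Example 3.** The rule of [2] uses a supermartingale $V$ and an integer variant $U$. On each sublevel set of $V$, the variant must be bounded and must decrease with probability bounded away from zero. We store $U$ in the mode and take these two bounds to be $\psi(1+\lfloor V\rfloor)$ and its reciprocal. The antitone progress functions of [3] are represented in the same way.

**Remark 1.** The restrictions in Definition 2 exclude trivial complete rules. Without (R2), one real number could encode the entire program and be copied to every element. Without (R1), the parameter could encode the program. With infinitely many coordinates, the set of nonzero coordinates could encode it.

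## 4. Test Programs and the Mixing Lemma

A *table* is a function $G:\mathbb N\times\mathbb N\to\mathbb N_0$ with $G(n,j)=0$ for $j\le n$. It is *full* if no row $G(n,\cdot)$ is identically zero. In the program $W_G$, an invocation of $\mathsf f(n)$ calls $\mathsf f(n+1)$ a random number of times, distributed as $G(n,J)$. Execution starts with $\mathsf f(1)$.

```
Sampling version               Coin version

f(n) {                         f(n) {
  k := sel(r, n);                j := 1; b := r1;
  while k ≥ 1 do                 while b ≥ 1 do j := j+1; b := r2 od;
    f(n+1); k := k-1             k := G(n, j);
  od                             while k ≥ 1 do f(n+1); k := k-1 od
}                              }
```

*Figure 1. Two implementations of $W_G$.*

In the sampling version, $\mathrm{sel}(r,n)=k$ if $r=2^n(2k-1)$ with $k\ge1$, and $\mathrm{sel}(r,n)=0$ if there is no such $k$. For $n,k\ge1$, the variable $r$ equals $2^n(2k-1)$ with probability $\mathbb P(G(n,J)=k)$. These probabilities sum to at most $\sum_n2^{-n}=1$, and the remaining mass is placed at $0$. The program text is therefore independent of $G$.

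In the coin version, $r_1$ and $r_2$ are fair bits and $G$ is an update function. All results below hold for either version.

Let $\mathfrak e_n$ be the entry element of $\mathsf f(n)$. *Level $n$* consists of the elements obtained from $\mathfrak e_n$ without entering a callee. The following is immediate from Figure 1.

**(L)** Level $n$ and its transitions depend only on $n$ and on row $n$ of $G$. Every successor of an element of level $n$ is either $\mathfrak e_{n+1}$ or an element of level $n$ other than $\mathfrak e_n$.

The *call tree* is the random tree with root at depth $1$ in which the nodes at depth $n$ independently have $G(n,J)$ children. Let $Z$ be its number of nodes.

**Lemma 1.** *In $W_G$ we have $T\ge Z$, and almost surely $T$ is finite if and only if $Z$ is finite. For every sublinear gauge, $\mathbb E(g(T))\le16\,\mathbb E(g(Z))$.*

A *$\sigma$-ideal* on a set $\Omega$ is a nonempty family of subsets that is closed under taking subsets and countable unions. We call its members *small* and all other subsets *large*.

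**Lemma 2 (Mixing).** *Let $\Omega$ be large with respect to a $\sigma$-ideal, and let $G_\omega$ be a full table for each $\omega\in\Omega$. Suppose that a finite-dimensional rule accepts every $W_{G_\omega}$. Then there are large sets $X_1\supseteq X_2\supseteq\cdots$ such that, for every choice of $\omega_n\in X_n$, the rule accepts $W_H$ for the table*

$$H(n,j)=G_{\omega_n}(n,j).$$

*Key Proof Ideas.* We pass to a large set on which the tags at $\mathfrak e_{n+1}$ agree up to a factor $1+\eta_n$, where $\sum_n\eta_n$ is small. Multiplying level $n$ by $\prod_{m\ge n}(1+\eta_m)$ leaves enough slack to absorb every mismatch. We also fix one more value of the parameter at each stage, so that a single parameter dominates all the chosen ones. The proofs of both lemmas are in Appendix A.

## 5. Almost-Sure Termination

Given $a:\mathbb N\to\mathbb N$, define a full table by

$$G_a(n,j)=\begin{cases}a(j)&\text{if }j>t_n(a),\\0&\text{otherwise.}\end{cases}$$

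The thresholds are chosen in order. Once the rows before $n$ are fixed, $t_n(a)$ is the least integer $t\ge n$ for which the call tree reaches depth $n+1$ with probability at most $1/n$.

**Theorem 1.** *Every $W_{G_a}$ is well defined and almost-surely terminating. Suppose that a finite-dimensional rule accepts no program $W_G$ that diverges with positive probability. Then there is a function $a^*$ such that the rule accepts $W_{G_a}$ only if $a\le^*a^*$.*

*In particular, no finite-dimensional rule is sound and complete for almost-sure termination.*

*Key Proof Ideas.* Otherwise Lemma 2 gives, at each level, a set of interchangeable rows that no single function eventually dominates. Some column $j_n$ is unbounded on this set. We can then keep a fixed probability $2^{-j_n}$ of making calls at level $n$, while making their number as large as we like. We choose enough calls to compensate for the small probability at level $n+1$. Details are in Appendix B.

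**Remark 2.** Countably many functions have a common upper bound under $\le^*$. Hence, for any countable list of sound finite-dimensional rules, one almost-surely terminating program is rejected by all of them.

**Remark 3.** Theorem 1 cannot be restricted to computable tables. A rule could store the source code of an almost-surely terminating computable program in its mode and compare each step with that code. The theorem excludes completeness in the sense proved in [1], which covers every sampling distribution.

## 6. Below Bounded Termination: Moments and Tail Probabilities

### 6.1 The Gap Theorem

**Theorem 2.** *Let $g$ be a sublinear gauge. If a finite-dimensional rule accepts every $g$-terminating program $W_G$, then it accepts a program $W_H$ with $\mathbb E(g^{\circ s}(T))=\infty$ for every $s\ge1$.*

*Key Proof Ideas.* Consider $g(t)=\sqrt t$. A *burst* that makes somewhat fewer than $N^2$ calls with probability $1/N$ adds little to $\mathbb E(\sqrt T)$. The same is true of a burst of somewhat fewer than $N^4$ calls with probability about $1/N^2$. On consecutive levels, however, the first burst triggers the second.

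We construct infinitely many widely separated chains of such bursts. A program that contains one burst from each chain is $g$-terminating. Lemma 2, applied to a random such program, gives an accepted program that contains arbitrarily long initial parts of chains. Details are in Appendix C.

This determines the exact range of the completeness theorem of [1] among gauges.

**Corollary 1.** *For a gauge $g$, there is a sound and complete finite-dimensional rule for $g$-termination if and only if $\lim_{t\to\infty}g(t)/t>0$. In that case $g$-termination coincides with bounded termination.*

### 6.2 Tail Probabilities

**Corollary 2.** *Let $0<\alpha<1$. If a finite-dimensional rule accepts every $W_G$ with $\mathbb P(T\ge k)=O(k^{-\alpha})$, then it accepts a program whose tail is not $O(k^{-\beta})$ for any $\beta>0$.*

Thus no finite-dimensional extension of super-measure functions covers all programs with tail $O(k^{-1/2})$ while still guaranteeing a polynomial tail bound.

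### 6.3 Computable Counterexamples

For moments, a rule with finitely many modes already fails on computable programs.

**Theorem 3.** *Let $0<\beta\le\alpha<1$, and consider a finite-dimensional rule with finitely many modes. There is a computable table $G$ with finitely many nonzero rows such that one of the following holds:*

1. *$\mathbb E(T^\alpha)<\infty$ in $W_G$, and the rule rejects $W_G$;*
2. *$\mathbb E(T^\beta)=\infty$ in $W_G$, and the rule accepts $W_G$.*

*Key Proof Ideas.* With finitely many levels we can afford arbitrary rescalings. Only the mode and the set of nonzero coordinates of an entry tag then matter. A counting argument over periodic choices of bursts replaces the random choice, as in nondeterministic lower bounds for set disjointness [12]. Details are in Appendix C.

## 7. Programs without Calls

The next result shows that function calls are responsible for these lower bounds.

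**Theorem 4.** *Each of the following properties has a sound finite-dimensional rule that is complete for nondeterministic probabilistic programs without call statements:*

1. *almost-sure termination, with one mode of dimension one;*
2. *$g$-termination for any fixed gauge $g$, with one mode of each positive dimension.*

*Key Proof Ideas.* The first item is essentially known. The rule is the antitone ranking condition of [10], and completeness adapts the construction of [2, 4]. We include a proof so that the comparison takes place within one model. For the second item, we truncate a time-dependent value function to a finite vector at each element, and use the first construction to pay for the truncation error. Details are in Appendix D.

## 8. Conclusion and Future Work

Within finite-dimensional rules, the completeness theorem of Chatterjee and Fu extends neither to almost-sure termination nor to any sublinear gauge. A complete method for these properties must leave the class, for example by annotating whole stacks, adding ghost parameters, or attaching infinitely many numbers to a stack element.

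We leave the following question open. Given a gauge $g$, is there a finite-dimensional rule that accepts every $g$-terminating program and is sound for almost-sure termination? For sublinear $g$, Theorem 2 shows that such a rule could not guarantee any iterate of $g$.

## Appendix A. Proofs for Section 4

**Proof of Lemma 1.** Draw an independent copy of $J$ for every potential node of the call tree. In both versions, the run can be realized as the depth-first traversal of this tree. An invocation with $k$ children takes $3k+2$ steps of its own in the sampling version, and $3J+3k+2$ in the coin version. This proves the first sentence of the lemma.

For the second, we may assume that $Z<\infty$ almost surely. Let $J_1,J_2,\dots$ be the values drawn by the invocations in the order in which they start, continued by independent copies after termination. This sequence is i.i.d., and the event $Z\ge m$ is determined by $J_1,\dots,J_{m-1}$. Put $S=\sum_{m\le Z}J_m$. The numbers of children sum to $Z-1$, so $T\le3S+5Z\le8S$.

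Since every $J_m\ge1$, for each $y\in\mathbb N$ we have

$$\mathbb E(\min\{S,y\})\le\sum_{m=1}^{y}\mathbb E(J_m\mathbf 1_{Z\ge m})=2\,\mathbb E(\min\{Z,y\}).$$

Let $w_y=2g(y)-g(y-1)-g(y+1)\ge0$. The increments of $g$ tend to zero, so telescoping gives $g(t)=\sum_{y\ge1}w_y\min\{t,y\}$ for $t\in\mathbb N_0$. Hence $\mathbb E(g(S))\le2\,\mathbb E(g(Z))$. Finally, $g(T)\le8g(S)$ by (1). ∎

**Proof of Lemma 2.** Fix a certificate $(\psi_\omega,h_\omega)$ for each $W_{G_\omega}$. Since the tables are full, every $\mathfrak e_n$ is reachable.

*Choice of the sets.* Given $n$ and $\omega$, write $h_\omega(\mathfrak e_{n+1})=(q,x)$. Let $B$ be the least positive integer that exceeds all coordinates of $x$, and let $\eta=2^{-n-3}/B$. The *$n$-th signature* of $\omega$ consists of:

- the integer $\psi_\omega^+(n)$, the mode $q$ and the integer $B$;
- the set of indices $i$ with $x_i>0$;
- the integer $\lfloor\log_{1+\eta}x_i\rfloor$ for each such $i$.

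There are countably many signatures. Starting from $X_0=\Omega$, we can therefore choose a large set $X_n\subseteq X_{n-1}$ on which the $n$-th signature is constant. Let $B_n$ and $\eta_n$ be the corresponding values, and put

$$\lambda_n=\prod_{m\ge n}(1+\eta_m)\in[1,2].$$

Now fix any choice of $\omega_n\in X_n$.

*The parameter.* Put $\psi(m)=\sup_n\psi_{\omega_n}^+(m)$. All $\omega_n$ with $n\ge m$ lie in $X_m$ and give the same value at $m$. So the supremum is finite, and $\psi$ is a parameter. By (R1), $\mathcal R_\psi$ contains every $\mathcal R_{\psi_{\omega_n}^+}$.

*The annotation.* By (L), level $n$ of $W_H$ coincides with level $n$ of $W_{G_{\omega_n}}$. Put $h(\mathfrak e_1)=\lambda_1h_{\omega_1}(\mathfrak e_1)$. For each $n$, put $h(\mathfrak c)=\lambda_nh_{\omega_n}(\mathfrak c)$ if $\mathfrak c=\mathfrak e_{n+1}$, or if $\mathfrak c$ belongs to level $n$ and differs from $\mathfrak e_n$.

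By (L), the view under $h$ of each element of level $n$ is $\lambda_n$ times its view under $h_{\omega_n}$. Thus (R2) with $e=0$ validates all checks except those at $\mathfrak e_2,\mathfrak e_3,\dots$.

*The entry checks.* Since $\omega_n,\omega_{n+1}\in X_n$, we can write

$$h_{\omega_n}(\mathfrak e_{n+1})=(q,y),\qquad h_{\omega_{n+1}}(\mathfrak e_{n+1})=(q,x),$$

with $x\le(1+\eta_n)y\le(1+\eta_n)^2x$. The new vector at $\mathfrak e_{n+1}$ is $\lambda_ny=\lambda_{n+1}x+e$, where $e=\lambda_{n+1}\bigl((1+\eta_n)y-x\bigr)$. For every $i$,

$$0\le e_i\le6\eta_nx_i\le x_i/B_n\le\min\{1,x_i\}.$$

Applying (R2) to the check of $h_{\omega_{n+1}}$ at $\mathfrak e_{n+1}$ validates the new check. Hence $(\psi,h)$ is a certificate for $W_H$. ∎

## Appendix B. Proof for Section 5

**Proof of Theorem 1.**

*Termination.* Let $Z_n$ be the number of nodes at depth $n$. It is finite, and its law depends only on the rows before $n$. With threshold $t$ in row $n$,

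$$\mathbb P(Z_{n+1}>0)=\mathbb E\bigl(1-(1-2^{-t})^{Z_n}\bigr).$$

This tends to zero as $t\to\infty$, by bounded convergence. So $t_n(a)$ exists. The call tree has finite height almost surely and finitely many nodes at each depth. By Lemma 1, $W_{G_a}$ terminates almost surely.

*Mixing.* Call a set of functions small if it has an upper bound under $\le^*$. This is a $\sigma$-ideal: if $a_1^*,a_2^*,\dots$ bound countably many sets, then $j\mapsto\max_{i\le j}a_i^*(j)$ bounds their union. Let $\Omega$ be the set of all $a$ for which $W_{G_a}$ is accepted. We must show that $\Omega$ is small. Suppose that it is large, and take the sets $X_n$ from Lemma 2.

Each $X_n$ has a large subset $X_n'$ on which $t_n(a)$ has a constant value $t_n$. There is $j_n>t_n$ such that $\{a(j_n):a\in X_n'\}$ is unbounded, since otherwise $X_n'$ would be small. After fixing all the $j_n$, choose $a_n\in X_n'$ with

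$$a_n(j_n)\ge2^{j_{n+1}+1}.$$

The rule accepts $W_H$, where $H(n,j)=G_{a_n}(n,j)$. Note that $H(n,j_n)=a_n(j_n)$.

*Divergence.* For $m\ge n$, let $u_{n,m}$ be the probability that the subtree of a node at depth $n$ reaches depth $m$ in the call tree of $W_H$. We show that $u_{n,m}\ge2^{-j_n-1}$ by downward induction on $n$. We have $u_{m,m}=1$. For $n<m$, independence of the subtrees gives

$$u_{n,m}\ge2^{-j_n}\Bigl(1-\bigl(1-2^{-j_{n+1}-1}\bigr)^{2^{j_{n+1}+1}}\Bigr)\ge2^{-j_n-1},$$

because $(1-1/N)^N\le1/2$ for $N\ge1$. Letting $m\to\infty$, the call tree is infinite with probability at least $2^{-j_1-1}$. So the accepted program $W_H$ diverges with positive probability, a contradiction.

Thus $\Omega$ has an upper bound $a^*$. In particular, the almost-surely terminating program $W_{G_{a^*+1}}$ is rejected. ∎

## Appendix C. Proofs for Section 6

### C.1 Bursts

Fix a sublinear gauge $g$ and put $D_0=1$. For $i=1,2,\dots$ in turn, define the following numbers.

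1. Put $c_i=2^{-i}D_{i-1}^{-2}$.
2. Let $N_{i,1}$ be the least power of two that exceeds $2^i$ and all previously defined $N_{l,n}$, and that satisfies $g(t)\le c_i^{i+1}t$ for all $t\ge N_{i,1}$.
3. For $1\le n\le i$, let $N_{i,n+1}$ be the largest power of two with $g(N_{i,n+1})\le2c_iN_{i,n}$.
4. Put $D_i=D_{i-1}(1+N_{i,i+1})$.

Step 2 is possible by sublinearity. In step 3, the candidate $2N_{i,n}$ qualifies by step 2, and a largest candidate exists because $g$ is unbounded. So $N_{i,n+1}\ge2N_{i,n}$. Maximality and (1) give

$$c_iN_{i,n}\le g(N_{i,n+1})\le2c_iN_{i,n}.\tag{3}$$

Combining (3) for $n=1$ with step 2 gives

$$N_{i,2}\ge c_i^{-i}N_{i,1}.\tag{4}$$

For $n\le i$, a table *contains burst $(i,n)$* if its entry in row $n$ and column $\log_2N_{i,n}$ equals $N_{i,n+1}$. A node at depth $n$ then *fires* this burst with probability $1/N_{i,n}$, and has $N_{i,n+1}$ children when it does. The column exceeds $n$, and different bursts use different columns.

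A *coloring* is a function $\chi:\mathbb N\to\mathbb N$ with $\chi(i)\le i$. Let $G^\chi$ be the table that contains the bursts $(i,\chi(i))$, $i\in\mathbb N$, and is zero elsewhere.

**Lemma 3.** *For every coloring $\chi$, the program $W_{G^\chi}$ is $g$-terminating.*

*Proof.* We refer to $(i,\chi(i))$ as burst $i$. Let $p_i=1/N_{i,\chi(i)}$ be its probability and $K_i=N_{i,\chi(i)+1}$ its size. Then $p_{i+1}\le p_i/2$, and $p_i\,g(K_i)\le2c_i$ by (3).

Let $\mathcal T_i$ be the call tree after deleting all proper descendants of nodes that fire a burst with index above $i$. Each burst lies in a single row, so it occurs at most once on any path. A node of $\mathcal T_i$ is therefore determined by stating, for each $l\le i$, either that its path from the root does not use burst $l$, or which of the $K_l$ children the path takes there. Hence

$$|\mathcal T_i|\le\prod_{l\le i}(1+K_l)\le D_{i-1}(1+K_i)\le D_i\qquad(i\ge1),\tag{5}$$

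and $|\mathcal T_0|=1=D_0$.

Let $Y$ be the supremum of the indices of the bursts fired in the call tree, with $Y=0$ if there are none. If $Y\ge i$, a shallowest node that fires a burst with index at least $i$ belongs to $\mathcal T_{i-1}$. Membership of a node in $\mathcal T_{i-1}$ depends only on the draws of its proper ancestors. A union bound therefore gives

$$\mathbb P(Y\ge i)\le\mathbb E(|\mathcal T_{i-1}|)\sum_{l\ge i}p_l\le2D_{i-1}p_i.$$

The right side is at most $4\cdot2^{-i}/g(1)$, so $Y$ is almost surely finite. If $Y=0$, then $Z=1$. If $Y=i\ge1$, the call tree equals $\mathcal T_i$, and (1) and (5) give $g(Z)\le2D_{i-1}g(K_i)$. Consequently,

$$\mathbb E(g(Z))\le g(1)+\sum_{i\ge1}4D_{i-1}^2\,p_i\,g(K_i)\le g(1)+8.$$

Lemma 1 completes the proof. ∎

**Lemma 4.** *Let $s\ge1$. If a table $H$ contains all the bursts $(i,1),\dots,(i,s+1)$ for infinitely many $i$, then $\mathbb E(g^{\circ s}(T))=\infty$ in $W_H$.*

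*Proof.* Fix such an $i$; necessarily $i>s$. The root fires $(i,1)$ with probability $1/N_{i,1}$. For $2\le n\le s+1$, if there are at least $N_{i,n}$ nodes at depth $n$, then one of them fires $(i,n)$ with conditional probability at least $1/2$. Hence

$$\mathbb P(Z\ge N_{i,s+2})\ge2^{-s}/N_{i,1}.$$

Applying (3) and (1) $s$ times, and then (4), gives

$$g^{\circ s}(N_{i,s+2})\ge c_i^{s}N_{i,2}\ge c_i^{s-i}N_{i,1}.$$

Since $T\ge Z$ and $c_i\le1/2$, we obtain $\mathbb E(g^{\circ s}(T))\ge2^{i-2s}$. This holds for arbitrarily large $i$. ∎

### C.2 The Gap Theorem and Its Corollaries

**Proof of Theorem 2.** Choose a random coloring by $\chi(i)=\min\{i,J_i\}$, with independent copies $J_i$ of $J$. For $i\ge n$ we have $\mathbb P(\chi(i)=n)\ge2^{-n}$. The second Borel–Cantelli lemma gives the following fact.

**(∗)** For each fixed $n$ and each fixed infinite set $I\subseteq\mathbb N$, almost surely $\chi(i)=n$ for infinitely many $i\in I$.

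Call a set of colorings small if it is contained in an event of probability zero. Let $\Omega$ be the set of colorings that take every value in $\mathbb N$. By (∗) it has probability one, so it is large. For $\chi\in\Omega$ the table $G^\chi$ is full, and $W_{G^\chi}$ is accepted by Lemma 3 and the hypothesis. Take the sets $X_n$ from Lemma 2.

Put $I_0=\mathbb N$, and suppose that an infinite set $I_{n-1}$ has been chosen. The colorings that violate (∗) for $n$ and $I_{n-1}$ form a small set. Since $X_n$ is large, there is $\chi_n\in X_n$ for which

$$I_n=\{i\in I_{n-1}:\chi_n(i)=n\}$$

is infinite. The rule accepts $W_H$, where $H(n,j)=G^{\chi_n}(n,j)$. For every $s$ and every $i\in I_{s+1}$, the table $H$ contains the bursts $(i,1),\dots,(i,s+1)$. Lemma 4 applies for every $s$. ∎

**Proof of Corollary 1.** The limit $c=\lim_{t\to\infty}g(t)/t$ exists by concavity. If $c=0$, Theorem 2 with $s=1$ shows that every complete rule is unsound.

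If $c>0$, then $ct\le g(t)\le g(1)t$ for $t\ge1$, so $g$-termination is bounded termination. We use [1, Lemmas 1 and 2]: every $[0,\infty]$-valued function that vanishes at terminal elements and satisfies (2) is an upper bound on $\mathfrak c\mapsto\sup_\sigma\mathbb E^\sigma_{\mathfrak c}(T)$, and the latter function is itself such a solution.

A solution that is finite at $\mathfrak c_0$ is finite at all reachable elements, by (2). Conversely, a finite solution on the reachable elements extends to all elements, by assigning $0$ to the remaining terminal ones and $\infty$ to the others. So the ranking-measure rule of Example 1 is sound and complete. ∎

**Proof of Corollary 2.** By Markov's inequality, the rule accepts every $W_G$ with $\mathbb E(T^\alpha)<\infty$. Theorem 2 for $g(t)=t^\alpha$ gives an accepted program with $\mathbb E(T^{\alpha^s})=\infty$ for all $s$. A tail bound $O(k^{-\beta})$ would make this moment finite as soon as $\alpha^s<\beta$. ∎

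### C.3 Finitely Many Modes

**Proof of Theorem 3.** Increasing $\alpha$ only strengthens the claim, so we assume that $\alpha$ is rational. For $g(t)=t^\alpha$, the construction in C.1 is computable. Choose $s\ge1$ with $\alpha^s\le\beta$.

The *type* of a tag consists of its mode and its set of nonzero coordinates. There are $M=\sum_{q\in Q}2^{d(q)}$ types. Choose $m$ with $(s+1)^m>M^{s+1}s^m$.

For each word $w=w_0\cdots w_{m-1}$ over $\{1,\dots,s+1\}$, define a coloring by

$$\chi_w(i)=\begin{cases}i&\text{if }i\le s+1,\\ w_{i\bmod m}&\text{otherwise.}\end{cases}$$

Its table is computable, and exactly the first $s+1$ rows are nonzero. By Lemma 3 its program has $\mathbb E(T^\alpha)<\infty$. If one of these programs is rejected, the first alternative holds. Otherwise, fix a certificate $(\psi_w,h_w)$ for each.

*Choice of rows.* By the pigeonhole principle, there is a set $X$ of more than $s^m$ words whose tags have the same types at $\mathfrak e_1,\dots,\mathfrak e_{s+1}$. At some position $z$ the words of $X$ take all $s+1$ values, since otherwise $|X|\le s^m$. For $1\le n\le s+1$, choose $w^n\in X$ with $w^n_z=n$.

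Let $H$ have row $n$ from the table of $w^n$ for $n\le s+1$, and zero rows after that. This table is computable. It contains the bursts $(i,1),\dots,(i,s+1)$ whenever $i>s+1$ and $i\equiv z\pmod m$. By Lemma 4, $\mathbb E(T^\beta)=\infty$ in $W_H$.

*Acceptance.* Finitely many applications of (R2) permit each of the following operations, at the cost of changing the parameter:

- multiplying all checks in some $\mathcal R_\psi$ by a given $\lambda\ge1$;
- raising the current tag of one check to any larger tag of the same type.

Put $\lambda_{s+1}=1$. Because the types agree, for $n=s,\dots,1$ we can choose $\lambda_n\ge1$ with

$$\lambda_nh_{w^n}(\mathfrak e_{n+1})\ge\lambda_{n+1}h_{w^{n+1}}(\mathfrak e_{n+1}).$$

Annotate levels $1,\dots,s+1$ and $\mathfrak e_{s+2}$ as in the proof of Lemma 2, using $\lambda_nh_{w^n}$. On level $s+2$, which makes no calls, use $h_{w^{s+1}}$ unchanged. The checks on each level arise from one rescaling and at most one raise. Only finitely many parameters are involved, and by (R1) their maximum validates all checks. So $W_H$ is accepted, and the second alternative holds. ∎

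## Appendix D. Proof for Section 7

We use two standard facts. In a countable Markov decision process with finitely many actions and nonnegative rewards, the supremum of the expected total reward satisfies the Bellman equation in $[0,\infty]$ [15]. A nonnegative supermartingale converges almost surely to a finite limit [16].

**Proof of Theorem 4.** Both rules below permit every check at a terminal element and no check at a call element. A run of an accepted program is thus a sequence of single elements $\mathfrak c_0,\mathfrak c_1,\dots$, and $T$ is the index of its terminal element, if there is one.

*Item 1: the rule.* At each non-terminal element, require

$$h(\mathfrak c)\ge\mathbb Xh(\mathfrak c)+\frac1{\psi(1+\lfloor h(\mathfrak c)\rfloor)}.\tag{6}$$

Conditions (R1) and (R2) hold, with $\psi^+=\psi$.

*Soundness.* Under any scheduler, the process

$$h(\mathfrak c_t)+\sum_{l<t}\frac1{\psi(1+\lfloor h(\mathfrak c_l)\rfloor)},$$

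stopped at $T$, is a nonnegative supermartingale. It is therefore bounded along almost every run. On such a run $h(\mathfrak c_t)$ is bounded, so the summands are bounded away from zero. Hence there are finitely many summands, and $T<\infty$.

*Completeness.* Suppose that the program terminates almost surely. Let $u_k(\mathfrak c)=\sup_\sigma\mathbb P^\sigma_{\mathfrak c}(T>k)$. These functions vanish at terminal elements, satisfy $u_{k+1}=\mathbb Xu_k$ elsewhere, and decrease to a limit $u$. Bounded convergence and binary nondeterminism give $u=\mathbb Xu$ at non-terminal elements. Under the scheduler that always chooses a successor with the larger value of $u$, the stopped process $u(\mathfrak c_t)$ is a bounded martingale. It is almost surely eventually zero, so $u(\mathfrak c_0)=0$.

Choose positive integers $k_1<k_2<\cdots$ with $u_{k_m}(\mathfrak c_0)\le2^{-m}$, and put $V=\sum_mu_{k_m}$. Since $\mathbb X$ is subadditive, $V\ge\mathbb XV$ at non-terminal elements. As $V(\mathfrak c_0)\le1$, the function $V$ is finite at all reachable elements.

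Let $S_m$ be the set of reachable non-terminal elements with $V<m$. Since $V\ge2m\,u_{k_{2m}}$, a run from $S_m$ terminates within $k_{2m}$ steps with probability at least $1/2$, under every scheduler. Cover the visits to $S_m$ by successive disjoint windows of $k_{2m}$ steps, each beginning at a visit. The expected number of windows is at most two. So the expected number of visits to $S_m$ is at most $2k_{2m}$, from any element and under any scheduler.

Put $\psi(m)=2^{m+1}k_{2m}$ and $\gamma=\sum_m\mathbf 1_{S_m}/\psi(m)$. Let $C(\mathfrak c)$ be the supremum over schedulers of the expected sum of $\gamma$ along a run from $\mathfrak c$. Then $C\le1$, the functions $C$ and $\gamma$ vanish at terminal elements, and at reachable non-terminal elements

$$\gamma>0,\qquad C=\gamma+\mathbb XC.\tag{7}$$

The function $h=V+C$ satisfies $h\ge\mathbb Xh+\gamma$ there. Each such $\mathfrak c$ lies in $S_m$ for $m=1+\lfloor h(\mathfrak c)\rfloor$, which gives (6).

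*Item 2: the rule.* Read a vector $(x_0,\dots,x_d)$ at $\mathfrak c$ as the sequence $h_t(\mathfrak c)=x_{\min\{t,d\}}$. At each non-terminal element, require

$$h_t\ge g(t+1)-g(t)+\mathbb Xh_{t+1}\qquad\text{for all }t\in\mathbb N_0.\tag{8}$$

This rule has the form described in Example 1.

*Soundness.* The process $h_t(\mathfrak c_t)+g(t)$, stopped at $T$, is a nonnegative supermartingale. Hence $\mathbb E^\sigma(g(\min\{T,t\}))\le h_0(\mathfrak c_0)$ for all $t$ and $\sigma$. Monotone convergence gives $g$-termination.

*Completeness.* Suppose that the program is $g$-terminating. It then terminates almost surely, so the functions $\gamma$ and $C$ of (7) exist. Put

$$\Phi_t(\mathfrak c)=\sup_\sigma\mathbb E^\sigma_{\mathfrak c}\bigl(g(t+T)-g(t)\bigr).$$

At non-terminal elements, $\Phi_t=g(t+1)-g(t)+\mathbb X\Phi_{t+1}$. Since $\Phi_0(\mathfrak c_0)<\infty$, every reachable element has a finite value of $\Phi_t$ for some $t$. Monotonicity of $g$ gives $\Phi_0\le\Phi_t+g(t)$, and concavity makes $\Phi_t$ nonincreasing in $t$. So all these values are finite.

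For each reachable $\mathfrak c$, choose $d_{\mathfrak c}$ with $\Phi_{d_{\mathfrak c}}(\mathfrak c)\le\inf_t\Phi_t(\mathfrak c)+\gamma(\mathfrak c)$. This is possible because $\gamma>0$ at non-terminal elements and $\Phi_t=0$ at terminal ones. Define

$$h_t(\mathfrak c)=\Phi_{\min\{t,d_{\mathfrak c}\}}(\mathfrak c)+C(\mathfrak c)-\gamma(\mathfrak c).$$

This sequence is nonnegative and eventually constant, so it is a tag. It satisfies $\Phi_t+C-\gamma\le h_t\le\Phi_t+C$. At non-terminal elements, (7) and subadditivity of $\mathbb X$ give

$$h_t\ge\Phi_t+\mathbb XC\ge g(t+1)-g(t)+\mathbb X(\Phi_{t+1}+C)\ge g(t+1)-g(t)+\mathbb Xh_{t+1}.$$

This is (8). ∎
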